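# Line Integral Lyapunov Functions for Itô Stochastic T-S Models: When the Hessian Bound Can Be Removed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Line integral Lyapunov functions certify deterministic Takagi-Sugeno (T-S) models without using derivatives of the membership functions. For Itô models these derivatives return through the Hessian matrix, and existing conditions assume a bound on them. This paper studies when such a bound is needed.

An Itô inequality with no second derivative is proved. It gives matrix inequality conditions for mean-square stability that are valid for all Borel membership functions. Additive noise may have any intensity. Multiplicative noise must be rule independent, and below an explicit level, in those premise variables on which the Lyapunov matrices depend. As a consequence, the strict Popov criterion for one nonlinearity in a finite sector implies mean-square noise-to-state stability without a slope restriction.

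A classification is then obtained for state dimension at least three. Every deterministic line integral certificate guarantees mean-square stability under weak multiplicative noise, uniformly over smooth memberships, if and only if the noise acts on no premise variable, or there is a single premise variable and its noise is rule independent. In all other cases there is a certified model whose critical derivative bound has order $\epsilon^{-2}$ at noise amplitude $\epsilon$.

**Index Terms:** Hessian matrix, line integral Lyapunov function, Popov criterion, stochastic stability, T-S model.

## I. Introduction

A common quadratic Lyapunov function treats the membership functions of a T-S model as arbitrary switching signals, and is conservative for that reason. Basis dependent Lyapunov functions do better, but require bounds on time derivatives of the memberships [1]. Rhee and Won [2] avoided these bounds with a line integral Lyapunov function. It is the fuzzy counterpart of the Lur'e-Postnikov function behind the Popov criterion [3], and it needs no information about slopes.

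Noise takes this advantage away, because Itô's formula involves the Hessian matrix of the line integral. Zhou, Han and Zhang [4] estimated this matrix by assuming $|x_j\,d\mu_j/dx_j|\le\beta$, and their conditions contain a term proportional to $\beta$. The same obstacle occurs for Lur'e systems. Wonham's Popov-type theorem for white noise [5] assumes a nonlinearity with bounded derivative; see [6], [7] for later work on stochastic absolute stability. Extensions of Itô's formula such as [8] replace the second derivative by a covariation, which still has to be estimated. The Popov-type criteria known to me restrict the slope whenever white noise acts directly on the argument of the nonlinearity.

Motivated by [4], this paper asks whether the derivative bound belongs to the problem or only to the method. There are three main results.

- Theorem 1 bounds the expected increment of $\int^y\phi$ along a scalar Itô process, for any bounded Borel $\phi$, provided the diffusion coefficient varies regularly.
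- Theorem 2 turns this into a derivative-free stability criterion for any number of premises, under the restrictions on multiplicative noise stated in the abstract. For one premise and additive noise, the deterministic line integral condition alone suffices.
- Theorem 3 identifies, for $n\ge3$, all noise matrices under which deterministic certificates always survive weak noise in mean square. For all other noise matrices, the condition "$\beta\epsilon^2$ small" given by the Hessian estimate is optimal in order.

Section II formulates the problem and proves the Itô inequality. Section III gives the stability conditions and Section IV the classification. Controllers are discussed in Section V, examples follow in Section VI, and Section VII concludes.

Throughout, $X^S=X+X^\top$, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. The standard basis vectors are $\mathbf e_j$, and $\operatorname{osc}f=\sup f-\inf f$.

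## II. Problem Formulation and Preliminaries

The model is that of [4], with an additive noise term included.

**Plant Rule $i$:** If $x_1$ is $\mathsf F_1^{\alpha_{i1}}$, …, and $x_n$ is $\mathsf F_n^{\alpha_{in}}$, then
$$dx=(A_ix+B_iu)\,dt+C_ix\,dW+G\,d\tilde W .$$

Here $W$ is a scalar Wiener process and $\tilde W$ is an independent vector one. There are $s_j$ fuzzy sets for $x_j$, and $x_j$ is called a *premise* if $s_j\ge2$. The rule set $\mathcal S$ contains each combination $(\alpha_{i1},\dots,\alpha_{in})$ exactly once.

The normalized memberships $\mu_j=(\mu_j^\rho)_{\rho\le s_j}$ are Borel maps from $\mathbb R$ to the unit simplex, and $h_i(x)=\prod_j\mu_j^{\alpha_{ij}}(x_j)$. Let $\Sigma$ be the simplex of all weights on $\mathcal S$, and $\Sigma_\otimes$ the subset of weights of product form. Write $A(h)=\sum_ih_iA_i$, and similarly for other matrices. The unforced model is
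$$dx=A(h(x))x\,dt+C(h(x))x\,dW+G\,d\tilde W .\tag{1}$$

**Definition 1.** Model (1) is *uniformly mean-square stable* if there is a constant $M$ such that, for all Borel memberships and all $G$, every weak solution with $x(0)=x_0$ satisfies
$$\mathbb E|x(t)|^2\le M\big(e^{-t/M}|x_0|^2+\|G\|_F^2\big),\qquad t\ge0.\tag{2}$$

For locally Lipschitz memberships, solutions exist and are unique. For other memberships, (2) applies to whatever solutions exist.

The line integral function of [2] is built from matrices
$$P_k=\bar P+\operatorname{diag}(d_1^{\alpha_{k1}},\dots,d_n^{\alpha_{kn}})>0,\qquad k\in\mathcal S,\tag{3}$$
where $\bar P$ is symmetric with zero diagonal. Put
$$d_j(r)=\sum_\rho\mu_j^\rho(r)d_j^\rho,\qquad \Delta_j=\max_\rho d_j^\rho-\min_\rho d_j^\rho .$$
Among the $P_k$ there are a smallest matrix $P_-$ and a largest matrix $P_+=P_-+\operatorname{diag}(\Delta_j)$. The next two facts follow from $\sum_ih_i(x)d_j^{\alpha_{ij}}=d_j(x_j)$.

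**Fact 1.** The line integral of $2P(h(x))x$ from the origin is
$$V(x)=x^\top\bar Px+2\sum_j\int_0^{x_j}d_j(r)\,r\,dr,\tag{4}$$
and $x^\top P_-x\le V(x)\le x^\top P_+x$.

**Fact 2.** For smooth memberships,
$$\tfrac12\nabla^2V(x)=P(h(x))+\operatorname{diag}\big(x_jd_j'(x_j)\big).\tag{5}$$

The last term is controlled by $\beta:=\sup_{j,\rho,r}|r\,(\mu_j^\rho)'(r)|$, and it can be arbitrarily large. We will bound its cumulative effect along a trajectory.

Let $\mathcal I$ be a compact interval. Call $F:\mathbb R\times\mathcal I\to\mathbb R$ a *majorant* if it is convex and Lipschitz and $F(b,q)\ge bq$. The first lemma is a scalar form of Fitzpatrick's correspondence between such functions and monotone maps [9].

**Lemma 1.** Let $F$ be a majorant with $\mathcal I=[0,1]$, and let $\varepsilon>0$. There is a nondecreasing Lipschitz function $u$ on $[0,1]$ such that
$$bp+u(p)(q-p)\le F(b,q)+\varepsilon\qquad(b\in\mathbb R,\ p,q\in[0,1]).\tag{6}$$

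*Proof.* Let $L$ be a Lipschitz constant of $F$, and set
$$u_0(p)=\max\Big\{-L,\ \sup_{b,\ q<p}\frac{bp-F(b,q)}{p-q}\Big\}.$$
The quotient equals $b-(F(b,q)-bq)/(p-q)$, so it is nondecreasing in $p$. It is at most $L$ because $bp\le F(b,p)$. Thus $u_0$ is nondecreasing, $|u_0|\le L$, and $u_0$ satisfies (6) with $\varepsilon=0$ for $q\le p$.

If $q<p<q'$ and $p=tq+(1-t)q'$, convexity gives
$$t[F(b,q)-bp]+(1-t)[F(b',q')-b'p]\ge0 .$$
Hence the supremum above is at most $(F(b',q')-b'p)/(q'-p)$. This last quotient is also at least $-L$. So $u_0$ satisfies (6) with $\varepsilon=0$ in all cases.

Let $u$ interpolate $u_0$ linearly on a grid of mesh $\varsigma$. A convex combination of the inequalities at two adjacent nodes gives (6) with error at most $L\varsigma/2$. ∎

The next lemma replaces a primitive of $\phi$ by a uniformly close function whose second derivative is compensated by the drift. Absorbing an irregular term through an auxiliary differential equation is in the spirit of Zvonkin [10].

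**Lemma 2.** Let $F$ be as in Lemma 1. Let $\phi:\mathbb R\to[0,1]$ be continuous and piecewise linear with finitely many pieces, and let $\Phi'=\phi$. For all $\nu,\zeta>0$ there is a smooth $\Psi$ with $0\le\Psi'\le1$, $\operatorname{osc}(\Phi-\Psi)\le\nu/\zeta$ and
$$b\Psi'(y)+\nu\Psi''(y)\le F(b,\phi(y))+2\zeta\qquad(b,y\in\mathbb R).\tag{7}$$

*Proof.* Take $u$ from Lemma 1 with $\varepsilon=\zeta/4$. Choose $p_0\in[0,1]$ with $u\le0$ on $[0,p_0)$ and $u\ge0$ on $(p_0,1]$. Put
$$U=|u|+\tfrac32\zeta,\qquad \Gamma(p)=\nu\Big|\int_{p_0}^p\frac{dq}{U(q)}\Big|\le\frac{2\nu}{3\zeta}.$$
We filter $\phi$ in both directions.

- The function $\psi_+$ equals $\max(\phi,p_0)$ near $-\infty$ and is continued to the right by $\nu\psi_+'=U(\psi_+)(\phi-\psi_+)$. Once at $p_0$, it rests there as long as $\phi\le p_0$.
- The function $\psi_-$ equals $\min(\phi,p_0)$ near $+\infty$ and is continued to the left by $\nu\psi_-'=-U(\psi_-)(\phi-\psi_-)$. Once at $p_0$, it rests there as long as $\phi\ge p_0$.

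The line splits into finitely many intervals on which $\phi-p_0$ is positive, negative or zero. So both functions are well defined and Lipschitz, and $0\le\psi_-\le p_0\le\psi_+\le1$. Moreover $\psi_+>p_0$ where $\phi>p_0$, and $\psi_-<p_0$ where $\phi<p_0$. Hence $Z=\{\psi_+=\psi_-\}$ is a finite union of points and closed intervals, on which $\phi=p_0$.

Let $\Psi_\pm=\Phi-\Gamma(\psi_\pm)$. On the open set where $\psi_\pm\ne p_0$, the chain rule gives $\Psi_\pm'=\psi_\pm$. There $\Psi_\pm$ is $C^2$, and by (6),
$$b\Psi_\pm'+\nu\Psi_\pm''=b\psi_\pm+\big(u(\psi_\pm)\pm\tfrac32\zeta\big)(\phi-\psi_\pm)\le F(b,\phi)+\tfrac74\zeta.\tag{8}$$

Set $\Psi_0=\min(\Psi_+,\Psi_-)$. Near a point outside $Z$, it is one of these $C^2$ functions or the minimum of both. Taking a minimum only adds a nonpositive measure to the second derivative, so $\Psi_0$ satisfies the bound (8) there in the sense of distributions. In the interior of $Z$, it is linear with slope $p_0=\phi$, and the bound holds because $F$ is a majorant.

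Almost everywhere $\Psi_0'\in[\psi_-,\psi_+]$, so $\Psi_0'$ has no jump at the finitely many boundary points of $Z$. The bound therefore holds on all of $\mathbb R$. Also $0\le\Phi-\Psi_0\le2\nu/(3\zeta)$. Since $F(b,\phi(\cdot))$ is Lipschitz uniformly in $b$, a sufficiently fine mollification of $\Psi_0$ has the required properties. ∎

**Theorem 1.** On $[0,T]$, let $y_t=y_0+\int_0^tb_s\,ds+N_t$, where $N$ is a continuous martingale with $N_0=0$ and $d\langle N\rangle=\sigma_t^2dt$. Assume that $\sigma\ge0$ is continuous and adapted, that $y_0,\sigma_0$ are deterministic, and that $\mathbb E\int_0^T(|b|+\sigma^2)dt<\infty$. Assume also that
$$\mathbb E\sum_i(\sigma_{\tau_{i+1}}-\sigma_{\tau_i})^2\le\mathcal V^2$$
for every nondecreasing sequence of stopping times in $[0,T]$. Let $\mathcal I$ have length $\Delta$, let $F$ be a majorant, and let $\phi:\mathbb R\to\mathcal I$ be Borel. Then for $0<\eta\le1/5$,
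$$\mathbb E\int_{y_0}^{y_T}\phi(r)\,dr\le\mathbb E\int_0^T\big[F(b_t,\phi(y_t))+4\eta\Delta|b_t|\big]dt+3\Delta\sqrt T\Big(\sigma_0+\frac{\mathcal V}\eta\Big).\tag{9}$$

*Proof.* The case $\Delta=0$ is immediate. Otherwise write $\mathcal I=[q_0,q_0+\Delta]$. Replacing $\phi$ by $(\phi-q_0)/\Delta$ and $F$ by $(F(b,q_0+\Delta q)-bq_0)/\Delta$ reduces to $\mathcal I=[0,1]$.

For the fixed process $y$, the set of $\phi$ satisfying (9) is closed under pointwise limits. So it suffices to treat $\phi$ as in Lemma 2.

Fix $\underline\sigma>0$. Put $\tau_0=0$, $\hat\sigma_i=\max(\sigma_{\tau_i},\underline\sigma)$ and
$$\tau_{i+1}=T\wedge\inf\{t>\tau_i:|\sigma_t-\sigma_{\tau_i}|\ge\eta\hat\sigma_i\}.$$
By continuity, $\tau_i=T$ eventually. If $\tau_{i+1}<T$, then $\sigma_{\tau_{i+1}}\le(1+1/\eta)|\sigma_{\tau_{i+1}}-\sigma_{\tau_i}|$. Hence
$$S:=\mathbb E\sum_{\tau_i<T}\sigma_{\tau_i}^2\le\sigma_0^2+\Big(\frac{6\mathcal V}{5\eta}\Big)^2 .$$

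Consider an interval $[\tau_i,\tau_{i+1}]$ with $\sigma_{\tau_i}\ge\underline\sigma$. At time $\tau_i$ choose measurably a positive rational $\nu\le\frac34\sigma_{\tau_i}^2$ such that $\theta_t=\sigma_t^2/(2\nu)$ stays in $[1-4\eta,1]$ on the interval. This is possible because $(1+\eta)^2<3/2$ and $(1-\eta)^2/(1+\eta)^2>1-4\eta$.

Take $\Psi$ from Lemma 2. Since $b\Psi'\le b\phi+|b|\le F+|b|$,
$$b\Psi'+\tfrac12\sigma^2\Psi''=\theta(b\Psi'+\nu\Psi'')+(1-\theta)b\Psi'\le F+2\zeta+4\eta|b| .$$
The increment of $\Phi(y)$ on the interval exceeds that of $\Psi(y)$ by at most $\nu/\zeta$.

On an interval with $\sigma_{\tau_i}<\underline\sigma$, apply Itô's formula to the $C^{1,1}$ function $\Phi$ itself. Its drift is at most $F+2\underline\sigma^2\operatorname{Lip}(\phi)$.

Sum over the intervals. The stochastic integrals combine into one with a bounded predictable integrand, so their sum has mean zero. Thus (9) holds with its last term replaced by
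$$2\zeta T+\frac{3}{4\zeta}\Big[\sigma_0^2+\Big(\frac{6\mathcal V}{5\eta}\Big)^2\Big]+2\underline\sigma^2T\operatorname{Lip}(\phi).$$
Let $\underline\sigma\to0$, minimize over $\zeta$, and use $\frac65\sqrt6<3$. ∎

**Remark 1.** For constant $\sigma$ one may take $\mathcal V=0$ and let $\eta\to0$. The remainder is then $3\Delta\sigma\sqrt T$, however rough $\phi$ is. This is optimal up to the constant: take $y=\sigma W$, $\phi=1_{(0,\infty)}$ and $F=\max(b,0)$.

## III. Stochastic Stability Analysis

Put $a=\max_i\|A_i\|$, $c=\max_i\|C_i\|$ and $\ell=a+c^2$.

**Theorem 2.** Let $P_k\le pI$ be matrices of the form (3). Suppose that, for each $j$ with $\Delta_j>0$, all the $C_i$ have the same $j$th row $c_j$. Suppose also that there are $\lambda>0$ and symmetric matrices $Q^j_{i\rho}$ ($j\le n$, $i\in\mathcal S$, $\rho\le s_j$) such that
$$(P_kA_i)^S+C_i^\top P_kC_i+\sum_jQ^j_{i\alpha_{kj}}\le-\lambda I\qquad(i,k\in\mathcal S),\tag{10}$$
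$$\sum_{i,k}h_ih_kQ^j_{i\alpha_{kj}}\ge0\qquad(h\in\Sigma,\ j\le n),\tag{11}$$
$$\delta:=\Big(\sum_{\Delta_j>0}\Delta_j^2|c_j|^2\Big)^{1/2}\le\frac{\lambda^2}{1000\,p\,\ell^{3/2}}.\tag{12}$$
Then (1) is uniformly mean-square stable. If $G=0$, the origin is also stochastically asymptotically stable in the large.

*Proof.* At a vertex of $\Sigma$, (11) gives $Q^j_{i\alpha_{ij}}\ge0$. So (10) with $k=i$ yields $\lambda\le2pa$. Put
$$\eta=\frac\lambda{30p\ell}\le\frac1{15},\quad T=\frac{\eta^2}\ell,\quad g=\|G\|_F,\quad R=\max\big(|x_0|,g/\sqrt a\big).$$
Write $\xi=x-x_0$ and $b=A(h(x))x$.

*Step 1: moments.* Let $R'=\max(R,\sup_{t\le T}\|x(t)\|_{L^2})$, which is finite by linear growth. For nondecreasing stopping times in $[0,T]$, the Itô isometry gives
$$\Big(\mathbb E\sum_i|x(\tau_{i+1})-x(\tau_i)|^2\Big)^{1/2}\le aTR'+\sqrt{T(c^2R'^2+g^2)}\le(\eta^2+\eta)R'.$$
In particular $R'\le R+(\eta+\eta^2)R'$. Therefore, for $t\le T$,
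$$\|x(t)\|_{L^2}\le\tfrac98R,\qquad\|\xi(t)\|_{L^2}\le\tfrac65\eta R,\tag{13}$$
and the left side of the preceding display is also at most $\frac65\eta R$.

*Step 2: splitting $V$.* Let $\phi_j=2x_{0j}d_j(\cdot)$. By (4),
$$V(x)-V(x_0)\le\Big[2x_0^\top\bar P\xi+\sum_j\int_{x_{0j}}^{x_j}\phi_j(r)\,dr\Big]+\xi^\top P_+\xi.\tag{14}$$

*Step 3: the bracket.* The values of $\phi_j$ lie in the convex hull of the numbers $2x_{0j}d_j^\rho$, an interval of length $2|x_{0j}|\Delta_j$. For $q$ in this interval and $v\in\mathbb R$, define
$$\hat F_j(v,h)=\max_\rho\Big\{2x_{0j}d_j^\rho v+\sum_ih_i\,x_0^\top Q^j_{i\rho}x_0\Big\},$$
$$F_j(v,q)=\min\Big\{\hat F_j(v,h):h\in\Sigma,\ 2x_{0j}\sum_kh_kd_j^{\alpha_{kj}}=q\Big\}.$$
The function $F_j$ is finite, convex and polyhedral, hence Lipschitz. Bound the maximum below by the average over $\rho=\alpha_{kj}$ with weights $h_k$. By (11) this gives $F_j(v,q)\ge vq$, so $F_j$ is a majorant.

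Along the solution, $F_j(b_j,\phi_j(x_j))\le\hat F_j(b_j,h(x))$. Every choice of one index $\rho$ for each $j$ is a rule $k$. Hence, by (10),
$$\begin{aligned}2x_0^\top\bar Pb+\sum_jF_j&\le\max_k\Big\{2x_0^\top P_kb+\sum_{i,j}h_i\,x_0^\top Q^j_{i\alpha_{kj}}x_0\Big\}\\&\le-\lambda|x_0|^2-J+2pa|x_0||\xi|,\end{aligned}$$
where $J=\sum_ih_i(x)\,x_0^\top C_i^\top P_-C_ix_0$.

If $\Delta_j>0$, the diffusion coefficient of $x_j$ is $((c_jx)^2+|G_j|^2)^{1/2}$, where $G_j$ is the $j$th row of $G$. This is a $|c_j|$-Lipschitz function of $x$. So Theorem 1 applies with $\mathcal V=\frac65|c_j|\eta R$ and $\sigma_0\le|c_j|R+|G_j|$. If $\Delta_j=0$, then $\phi_j$ is constant and (9) holds without error terms.

By $\Delta_j\le p$, (13) and the Cauchy-Schwarz inequality, the error terms of (9), summed over $j$ and divided by $T$, are at most
$$9pa\eta R^2+\big(13.2\,\delta R^2+6pg|x_0|\big)/\sqrt T .$$

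*Step 4: the quadratic term.* By convexity, $x^\top C(h)^\top P_+C(h)x\le\sum_ih_ix^\top C_i^\top P_+C_ix$. Also $\sum_{\Delta_j>0}\Delta_j(c_jx_0)^2\le\delta c|x_0|^2$. So the Itô drift of $\xi^\top P_+\xi$ is at most
$$J+2pa|\xi||x|+pc^2(2|x_0||\xi|+|\xi|^2)+\delta c|x_0|^2+pg^2 .$$

*Step 5: conclusion.* Insert Steps 3 and 4 into (14). The terms $J$ cancel. Using (13) and $c\le1/(15\sqrt T)$, we get
$$\frac{\mathbb EV(x(T))-V(x_0)}T\le-\lambda|x_0|^2+\Big(15p\ell\eta+\frac{14\delta}{\sqrt T}\Big)R^2+\frac{6pg|x_0|}{\sqrt T}+pg^2 .$$
Here $15p\ell\eta=\lambda/2$, and $14\delta/\sqrt T\le0.42\lambda$ by (12). Since $R^2\le|x_0|^2+g^2/a$, Young's inequality gives
$$\mathbb EV(x(T))\le\Big(1-\frac{\lambda T}{20p}\Big)V(x_0)+M_1g^2,$$
with $M_1$ independent of the memberships, $G$ and $x_0$.

Conditionally on the path up to time $NT$, the shifted process is again a weak solution [11, Ch. 6]. Iterating, and using Fact 1 and (13), proves (2).

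If $G=0$, Doob's inequality on each interval of length $T$ and summation give $\mathbb E\sup_{s\ge t}|x(s)|^2\le M_2e^{-t/M}|x_0|^2$. This implies stability in probability and almost sure convergence to zero. ∎

**Remark 2.** Condition (10) is a linear matrix inequality (LMI). Condition (11) follows, for example, from the LMIs $Q^j_{i\alpha_{kj}}+Q^j_{k\alpha_{ij}}\ge0$. With $p=1$ and $\lambda$ fixed, (12) is a second-order cone constraint.

The derivative term of [4, Thm. 1] has disappeared. In exchange, the slack matrices are split among the premises and (12) is imposed. Condition (12) is void for purely additive noise. It is also void when all $P_k$ are equal, so the quadratic criterion is a special case.

For one premise, the splitting costs nothing.

**Corollary 1.** Suppose that $x_1$ is the only premise and that all $C_i$ have the same first row. If matrices $P_k\le pI$ of the form (3) satisfy (12) and
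$$\sum_{i,k}h_ih_k\big[(P_kA_i)^S+C_i^\top P_kC_i\big]\le-\lambda I<0\qquad(h\in\Sigma),$$
then (1) is uniformly mean-square stable.

*Proof.* Take $Q^1_{i\alpha_{k1}}=-\lambda I-(P_kA_i)^S-C_i^\top P_kC_i$, and $Q^j_{i1}=0$ for $j>1$. ∎

**Corollary 2 (Popov criterion without a slope restriction).** Let $A$ be Hurwitz, $v\in\mathbb R^n$, $H(s)=\mathbf e_1^\top(sI-A)^{-1}v$ and $0<L<\infty$. Suppose that for some real $q$,
$$\inf_{\omega\in\mathbb R}\operatorname{Re}\big[(1+\mathrm iq\omega)H(\mathrm i\omega)\big]>-1/L .$$
Then (2) holds for
$$dx=(Ax-v\varphi(x_1))\,dt+G\,d\tilde W,$$
with one constant $M$ for all $G$ and all Borel $\varphi$ such that $\varphi(0)=0$ and $0\le r\varphi(r)\le Lr^2$.

*Proof.* The strict Kalman-Yakubovich-Popov lemma [12] gives a symmetric $P$ for which
$$2(Px+q\varphi\mathbf e_1)^\top(Ax-v\varphi)+2\varphi(x_1-\varphi/L)$$
is negative definite in $(x,\varphi)$. Substitute $\varphi=mLx_1$ with $m\in[0,1]$. This yields $(P(m)A(m))^S<0$ for
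$$P(m)=P+qmL\mathbf e_1\mathbf e_1^\top,\qquad A(m)=A-mLv\mathbf e_1^\top .$$
Since $A$ is Hurwitz, $P(0)>0$. No $P(m)$ is singular, so all are positive definite. Apply Corollary 1 with the two rules $m=0,1$ and $C_i=0$. ∎

## IV. Necessity of the Derivative Bound

Call a drift $\{A_i\}$ *certified* if some matrices (3) satisfy $(P(h)A(h))^S<0$ for all $h\in\Sigma_\otimes$. Then (4) is a strict Lyapunov function of the noise-free model for all smooth memberships. Consider
$$dx=A(h(x))x\,dt+\epsilon\,C(h(x))x\,dW.\tag{15}$$

**Theorem 3.** Let $n\ge3$, and fix the rule set and the matrices $C_i$.

**(A)** Suppose that either

1. the $j$th row of every $C_i$ is zero for every premise $x_j$, or
2. there is exactly one premise $x_j$, and all $C_i$ have the same $j$th row.

Then for every certified drift there is $\epsilon_0>0$ such that (15) is mean-square exponentially stable for all $0\le\epsilon\le\epsilon_0$ and all smooth memberships.

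**(B)** In every other case there are a certified drift and constants $0<\beta_1<\beta_2$ with the following properties for all small $\epsilon>0$.

- Model (15) is mean-square exponentially stable for all smooth memberships with $\beta\le\beta_1\epsilon^{-2}$.
- For some smooth memberships with $\beta\le\beta_2\epsilon^{-2}$ and some $x_0$, $\mathbb E|x(t)|^2$ grows exponentially.

For a single premise the theorem also holds when $n=2$. The solution in (B) is then unbounded with positive probability.

The instability is produced by a weakly damped oscillator with rapidly varying memberships. We describe it first.

Use linear coordinates $(y,z,\xi)$ with $y=x_1$ and $\xi\in\mathbb R^{n-2}$. When a second premise is used, $w=y+\xi_1$ is a nonzero multiple of $x_2$. Let $m_j$ be an affine function of $\mu_j$, with $m_2=0$ if there is only one premise. Put $\omega=1+m_2/2$ and consider the drift
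$$\dot y=\omega z-\kappa^2y,\qquad\dot z=-\omega(1-\kappa m_1)y-\kappa^2z,\qquad\dot\xi=-\xi+\gamma m_1m_2\,y\,\mathbf e_1.\tag{16}$$
It is affine in each $\mu_j$, so it is a T-S drift.

It is certified for all small $\kappa>0$. Indeed, $2\int_0^y(1-\kappa m_1)r\,dr+z^2+\varsigma|\xi|^2$ has the form (4), and its derivative along (16) is
$$-2\kappa^2[(1-\kappa m_1)y^2+z^2]-2\varsigma|\xi|^2+2\varsigma\gamma m_1m_2y\xi_1 .$$
This is negative definite for small $\varsigma>0$.

The memberships are $\mu_j=\mu_j^0+m_jv_j$, where $\mu_j^0$ is interior to its simplex and $v_j\ne0$ is a small vector parallel to it. The coordinate $m_j$ on this line is extended affinely to the simplex. Any further premises are frozen at $\mu_j^0$. For smooth periodic $f_j$ and a constant $k>0$, take
$$m_j=f_j(\vartheta_j),\qquad\vartheta_j=\frac k{2\epsilon^2}\log(1+y_j^2),\qquad y_1=y,\quad y_2=w.\tag{17}$$
These memberships are smooth and have $\beta=O(\epsilon^{-2})$.

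Write $dy_j=b_j\,dt+\epsilon\sigma_j\,dW$. On the torus of the one or two phases in use, define
$$\mathcal G=\sum_j\frac{b_j}{y_j}\partial_j+\frac k2\sum_{j,l}\frac{\sigma_j\sigma_l}{y_jy_l}\partial_j\partial_l .$$
An *averaged motion* is a path $X=(y,z,\xi)$ on $[0,2\pi]$, together with probability measures $\pi_t$ on the torus, such that for almost every $t$:

- $\dot X$ is the $\pi_t$-average of the drift (16);
- if all $y_j(t)\ne0$, then $\langle\mathcal Gg\rangle=0$ for every smooth periodic $g$.

Here $\langle\cdot\rangle$ denotes integration against $\pi_t$. The next lemma is an instance of averaging by occupation measures [13].

**Lemma 3.** Let paths converge uniformly and the measures $dt\,\pi_t$ weakly.

(a) A sequence of averaged motions with bounded initial states and convergent parameters has a subsequence converging to an averaged motion for the limiting parameters.

(b) Let $X$ solve (15)–(17) with $\epsilon\to0$. Let $R\to\infty$ with $X(0)/R$ bounded. Then the laws of $(X/R,\ dt\,\delta_{\vartheta(t)})$ are tight, and every limit is carried by averaged motions.

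*Proof.* Write the first condition in integrated form. The second is equivalent to
$$\int_0^{2\pi}\chi(t,X(t))\langle\mathcal Gg\rangle\,dt=0$$
for countably many $g$ and countably many smooth $\chi$ with compact support in $(0,2\pi)\times\{\text{all }y_j\ne0\}$. These expressions are continuous in the path, the measure and the parameters. So (a) follows from the Arzelà-Ascoli theorem.

In (b), the drift has linear growth and the martingale part of $X/R$ is $O(\epsilon)$ in $L^2$. This gives tightness and the first condition. On the support of $\chi(t,X/R)$ we have $y_j\vartheta_j'=k\epsilon^{-2}(1+O(R^{-2}))$ and $y_j^2\vartheta_j''=O(\epsilon^{-2})$. Itô's formula for $\epsilon^2\chi(t,X/R)g(\vartheta)$ then gives $\int\chi\,\mathcal Gg\,dt=O(\epsilon+R^{-2})$ in $L^2$. This yields the second condition. ∎

**Lemma 4.** Put $\varrho=(y^2+z^2)^{1/2}$. Suppose that for some $r>0$, every averaged motion with $\kappa=0$, $\varrho(0)=1$ and $|\xi(0)|\le r$ satisfies
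$$|\xi(2\pi)|<r,\qquad\mathcal W:=\int_0^{2\pi}yz\,\langle\omega m_1\rangle\,dt>0.\tag{18}$$
Then, for a small fixed $\kappa>0$ and all small $\epsilon$, some solution of (15)–(17) grows exponentially in mean square. If $n=2$, it can be chosen unbounded with positive probability.

If (15) leaves $\{\xi_1=0\}$ invariant, it suffices to check (18) for motions with $\xi_1=0$ and $\pi_t$ carried by $\{\vartheta_1=\vartheta_2\}$.

*Proof.* By Lemma 3(a), the inequalities (18) hold with uniform margins for all small $\kappa$. Along an averaged motion,
$$\frac d{dt}\varrho^2=2\kappa yz\langle\omega m_1\rangle-2\kappa^2\varrho^2 .$$
So we can fix $\kappa>0$ and $\Lambda>1$ such that all these motions have $\varrho(2\pi)^2>\Lambda$.

Let $\mathcal K=\{\varrho\ge1/\epsilon,\ |\xi|\le r\varrho\}$. By Lemma 3(b), a solution starting anywhere in $\mathcal K$ is in $\mathcal K$ at time $2\pi$, with $\varrho^2$ multiplied by at least $\Lambda$, with probability at least $p_\epsilon\to1$. The Markov property gives
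$$\mathbb E\varrho(2\pi N)^2\ge(p_\epsilon\Lambda)^N\varrho(0)^2 .$$
Linear growth of the coefficients extends the exponential growth to intermediate times. The same argument works inside the invariant hyperplane, where $\vartheta_1=\vartheta_2$.

Let $n=2$. The increments of $\log\varrho(2\pi N)$ have conditional second moments bounded independently of $\epsilon\le1$. For small $\epsilon$, their conditional means therefore exceed some $c_0>0$ while $\varrho\ge1/\epsilon$. By the Hájek-Rényi-Chow inequality, for large $L$ the martingale part stays above $-L-c_0N/2$ for all $N$ with positive probability. If $\varrho(0)\ge e^L/\epsilon$, then $\varrho(2\pi N)\to\infty$ on this event. ∎

*Proof of Theorem 3.* By (5), the Itô drift of $V$ along (15) is
$$x^\top\big[(P(h)A(h))^S+\epsilon^2C(h)^\top P(h)C(h)\big]x+\epsilon^2\sum_jx_jd_j'(x_j)\,(C(h)x)_j^2 .$$
For a certified drift this is negative definite when $\epsilon^2(1+\beta)$ is small. That is the argument of [4], and it proves the first assertion of (B). In case 1 of (A) the last sum vanishes. Case 2 follows from Corollary 1.

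It remains to verify (18) in all other cases.

*Case I: $x_1$ is the only premise, and the first rows of the $C_i$ differ.*

The first row $c(\mu_1)$ of $C(h)$ is a nonconstant affine function. Choose $x^*$ with $x_1^*=1$ such that $c(\mu_1)x^*$ is nonconstant. Then choose $\mu_1^0$ and a small $v_1$ such that
$$c(\mu_1^0+mv_1)x^*=\theta(1+\eta m),\qquad\theta\ne0,\quad0<\eta\le\tfrac14 .$$
Define coordinates by $x=yx^*+\iota z\mathbf e_2+\sum_l\xi_l\mathbf e_{l+2}$, with $\iota>0$. The parameter $\iota$ enters averaged motions only through
$$\sigma_1=\theta(1+\eta m_1)y+O(\iota|z|+|\xi|).$$
Also $\dot\xi=-\xi$. By Lemma 3(a), it suffices to prove $\mathcal W>0$ for $\iota=0$ and $\xi=0$, and then take $\iota$ and $r$ small.

Take $k=2/\theta^2$, and define $f_1$ parametrically by
$$f_1(\vartheta)=\cos s+\sin2s,\qquad\frac{d\vartheta}{ds}=\big(1+\eta(\cos s+\sin2s)\big)^2 .$$
With $u=z/y$ and $g'=dg/d\vartheta$, we have $\mathcal Gg=ug'+dg'/ds$. The $\vartheta$-means of $e^{\mathrm is}$ and $e^{2\mathrm is}$ are
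$$a_1=\frac{\eta+\mathrm i\eta^2/2}{1+\eta^2},\qquad a_2=\frac{\eta^2/4+\mathrm i\eta}{1+\eta^2}.$$
Testing with $g'=e^{\mathrm ils}-a_l$ gives $\langle e^{\mathrm ils}\rangle=ua_l/(u+\mathrm il)$. Thus $\langle m_1\rangle$ is a function of $u$, and its odd part is
$$\frac{\eta^2u}{2(1+\eta^2)}\Big(\frac1{u^2+1}-\frac1{u^2+4}\Big).$$
The point $(y,z)$ goes once around the unit circle at unit speed. The even part of $\langle m_1\rangle$ therefore contributes nothing to $\mathcal W=\int y^2u\langle m_1\rangle dt$. The odd part has the sign of $u$, so $\mathcal W>0$.

*Case II: there are at least two premises, and some premise row is nonzero.*

Relabel so that $x_1,x_2$ are premises and $(C(h)x)_1\not\equiv0$. Consider the polynomial in $(\mu,x)$
$$\Xi=x_1(C(h)x)_2-x_2(C(h)x)_1 .$$
Choose an interior $\mu^0$ and a point $x^*$ with $x_1^*=1$ at which $x_2(C(h)x)_1\ne0$. If $\Xi\not\equiv0$, require also that $\Xi\ne0$ there. Define coordinates by
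$$x=yx^*+z\mathbf e_3+x_2^*\xi_1\mathbf e_2+\sum_{l\ge2}\xi_l\mathbf e_{l+2},$$
so that $x_2=x_2^*w$. Take $f_1=\sin$, $f_2=\cos$, $|v_j|=k$ and $r=2k$. Take $\gamma=k$ if $\Xi\not\equiv0$, and $\gamma=0$ otherwise.

Averaged motions with $\kappa=0$ satisfy $|\xi(t)|\le k(1+e^{-t})$, which gives the first part of (18). The point $(y,z)$ moves on the unit circle with speed between $1/2$ and $3/2$. For small $k$, $y$ and $w$ vanish only on a null set of times, since their derivatives are bounded away from zero near their zeros. Testing with $g=\cos\vartheta_1$ gives
$$\mathcal W=-\frac k2\int_0^{2\pi}\langle\sigma_1^2\cos\vartheta_1\rangle\,dt.\tag{19}$$

Suppose that $\mathcal W\le0$ for a sequence of motions with $k\to0$. Pass to a limit by Lemma 3(a). The functions $\xi_1/k$ are bounded and equi-Lipschitz, so we may assume that they converge uniformly too.

In the limit, $\xi=0$, the $\sigma_j$ do not depend on the phases, and $\mathcal G=\omega(z/y)(\partial_1+\partial_2)$. Put $\psi=\vartheta_2-\vartheta_1$. For almost every $t$, the measure $\omega\pi_t$ is invariant under translation of $\vartheta_2$ at fixed $\psi$. So $\vartheta_2$ and $\psi$ are independent under $\pi_t$, and $\vartheta_2$ has a density proportional to $1/(1+\frac12\cos\vartheta_2)$. Its moments
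$$r_1=\langle\cos\vartheta_2\rangle<0,\qquad r_2=\langle\cos^2\vartheta_2\rangle>0$$
are constants. Since this density is even, (19) gives
$$\lim\frac{\mathcal W}k=\frac{|r_1|}2\int_0^{2\pi}\sigma_1^2\,\langle\cos\psi\rangle\,dt .$$
Here $\sigma_1$ is a nonzero linear form in $(y,z)$. We reach a contradiction by showing that $\langle\cos\psi\rangle>0$ for almost every $t$.

If $\Xi\equiv0$, then $(C(h)x)_j=\theta(h)x_j$ for $j=1,2$, with a scalar $\theta(h)$. So $\{\xi_1=0\}$ is invariant, and by the last part of Lemma 4 we may assume $\psi=0$.

If $\Xi\not\equiv0$, use test functions $g(\psi)$. Before the limit,
$$\frac{\mathcal Gg}k=\frac{m_1m_2y-(\xi_1/k)(1+\omega z/y)}w\,g'+\frac12\Big(\frac{\sigma_2}w-\frac{\sigma_1}y\Big)^2g'' .$$
Pass to the limit in the integrated identity of Lemma 3, and average over $\vartheta_2$. For almost every $t$ this gives
$$\big\langle(\Omega_t-r_2\sin\psi)g'+\nu_tg''\big\rangle=0,\qquad\nu_t=\frac{(\sigma_2-\sigma_1)^2}{2y^2},$$
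with some real $\Omega_t$. By the choice of $x^*$, $\nu_t>0$ for almost every $t$.

Then $\psi$ has a smooth density $f$, and $\nu_tf'-(\Omega_t-r_2\sin\psi)f$ is constant. At a zero of $f$ we would have $f'=0$, which forces $f\equiv0$. So $f>0$. The same equation shows that $f$ is not constant. Taking $g=\log f$ and integrating by parts yields
$$r_2\langle\cos\psi\rangle=\nu_t\int\frac{(f')^2}f\,d\psi>0 .$$
Hence (18) holds for small $k$, and Lemma 4 completes the proof. ∎

**Remark 3.** Case I is a ratchet effect of state dependent diffusion, of the kind described by Büttiker [14]. In Case II the second premise slows $y$ down where the Hessian is large, so the Itô term no longer averages to zero. This happens even for $C_i=I$.

## V. Fuzzy Controller Design

With the controller $u=\sum_lh_l(x)K_lx$, the closed-loop drift is $\sum_{i,l}h_ih_l(A_i+B_iK_l)x$. The pairs $(i,l)$ form a rule set of the kind used in Section II, with memberships $\mu_j^\rho\mu_j^{\rho'}$. Theorem 2 and Corollary 1 give the following.

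**Corollary 3.**

1. If the hypotheses of Theorem 2 hold for the paired rules, with matrices $A_i+B_iK_l$ and $C_i$, then the closed loop is uniformly mean-square stable.
2. Suppose there is one premise, $B_i=B$ and $C_i=0$. Then any gains for which $\{A_i+BK_i\}$ is certified make the closed loop uniformly mean-square stable.

In the second case, a deterministic line integral design needs no change to withstand additive noise. Example 2 shows that this can fail when the $B_i$ differ.

## VI. Examples

**Example 1.** Consider $N$ coupled oscillators with state $x=(y,z)\in\mathbb R^{2N}$ and premises $y_1,\dots,y_N$. Let $\gamma>0$, $C_i=0$ and
$$A_i=\begin{bmatrix}-\gamma I&I\\-L_i&-\gamma I\end{bmatrix},\qquad L_i=\bar L+\operatorname{diag}(d_j^{\alpha_{ij}})>0,$$
where $\bar L$ is symmetric with zero diagonal. Take $P_k=\operatorname{diag}(L_k,I)$ and
$$x^\top Q^j_{i\rho}x=2(d_j^{\alpha_{ij}}-d_j^\rho)y_jz_j\qquad(j\le N),$$
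with the other slack matrices zero. The left side of (10) is $-2\gamma P_k$, and the sums in (11) vanish. So (2) holds for all Borel memberships and all additive noises.

No argument valid for arbitrary switching can give this conclusion. Take $N=1$, $L_i\in\{1,4\}$ and $\gamma=1/4$. Stiffness $4$ for time $\pi/4$, followed by stiffness $1$ for time $\pi/2$, multiplies the state $(1,0)$ by $-2e^{-3\pi/16}<-1$.

**Example 2.** Let $x=(y,z)$, with the single premise $y$ and two rules $m=\pm1$:
$$A=\begin{bmatrix}-\frac12&1-8m\\0&-\frac12\end{bmatrix},\qquad B=\begin{bmatrix}0\\1-8m\end{bmatrix},\qquad K=\begin{bmatrix}-1-\frac m2&0\end{bmatrix}.$$
For $P=\operatorname{diag}(1+m/2,1)$ we have $(P(A+BK))^S=-P$ for all $m\in[-1,1]$. So the noise-free closed loop is exponentially stable for all smooth memberships.

Now take $m=\cos y^4$ and $G=g\mathbf e_1$, with any $g>0$. The closed loop is
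$$dx=\Big(\bar Ax+\begin{bmatrix}zf_1(y)\\f_2(y)\end{bmatrix}\Big)dt+g\mathbf e_1\,d\tilde W,\qquad\bar A=\begin{bmatrix}-\frac12&1\\1&-\frac12\end{bmatrix},$$
where $f_1=-8\cos y^4$ and $f_2=y(\frac{15}2\cos y^4+2\cos2y^4)$.

Integration by parts gives functions $H_l$ with $H_l''=2f_l/g^2$ and $H_l,H_l'=O(y^{-2})$ for $y\ge1$. Put $\tilde x=(y-zH_1(y),\ z-H_2(y))$. In the region $\{y>1,\ |z|<2y\}$, the difference $\tilde x-x$ is bounded. By Itô's formula, $d\tilde x-\bar A\tilde x\,dt$ has bounded drift and diffusion coefficients there.

The eigenvalues of $\bar A$ are $1/2$, with eigenvector $(1,1)$, and $-3/2$. Start at $(R,R)$. Variation of constants and Doob's inequality show that, until the region is left,
$$|x(t)-Re^{t/2}(1,1)|\le Ye^{t/2},$$
where $\mathbb EY$ is bounded independently of $R$. For large $R$, the region is never left on the event $\{Y<R/4\}$. So additive noise of any positive intensity makes the state diverge exponentially with positive probability.

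## VII. Conclusion

The Hessian term of a line integral Lyapunov function can be controlled along trajectories without being bounded pointwise. This gives derivative-free stability conditions under additive noise and weak rule independent premise noise. It also gives a stochastic Popov criterion for a finite sector with no slope restriction. For $n\ge3$, Theorem 3 lists exactly the multiplicative noise structures under which every deterministic certificate survives in mean square. For all others, some certified model has a critical derivative bound of order $\epsilon^{-2}$.

Some limitations remain. The constant in (12) is crude, so the certified level of multiplicative premise noise is small. The conditions of Corollary 3 are bilinear when the gains are unknown. Planar models with two premises are not classified. Finally, the drift in Case II is certified on $\Sigma_\otimes$ only. Whether stronger certificates on all of $\Sigma$, such as the multivariable Popov criterion, always survive weak rule independent noise is not decided here.
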